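# The Branching Factor of Monte Carlo Tree Search with a Playout Policy of Known Strength

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We study the Monte Carlo tree search problem under a promise on the playout policy. From the root and from each of its children, either player, by just following the policy, obtains the min-max score up to $\varepsilon/4$ against a perfect opponent with probability at least $2^{-k}$, where $k$ is known. For depth $d$, $k\ge4$, small $\varepsilon$ and small constant error probability, we prove that the worst-case number of oracle calls needed to find an $\varepsilon$-optimal move is $(2+d/k)^{\Theta(k)}/\varepsilon^2$, up to a constant factor. The upper bound depends neither on the number of leaves nor on the number of legal moves. In particular, when $k=\lceil\eta d\rceil$ for a constant $\eta\le1/2$, the optimal branching factor of search is $1+\Theta(\eta\log(1/\eta))$.

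***key words:*** *Monte Carlo tree search, playout policy, sample complexity, branching factor, lower bound*

## 1. Introduction

Strong Go programs inspect a vanishing fraction of the game tree, and a better playout policy lets them inspect less. The sample complexity theory of Monte Carlo tree search does not reflect this. In the model of Teraoka, Hatano and Takimoto [1], each leaf of a game tree carries a coin of unknown bias, and one must find a move whose min-max score is within $\varepsilon$ of the best. Their bound grows linearly with the number $L$ of leaves. It is therefore exponential in the depth, with a base fixed by the number of legal moves.

We ask how the cost of search depends on the strength of the playout policy. We measure strength by one number. In a win/loss game, let the side that can force a win simply follow the policy against a perfect opponent, and let $\alpha=2^{-k}$ be its probability of winning. One may think of $k$ as the rating gap between the policy and perfect play. This number says nothing about where the mistakes of the policy occur.

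If $\alpha\ge2/3$, a majority vote over ordinary playouts finds the winner. For $\alpha<1/2$ that vote can be wrong however many playouts are used. In a long game one expects $\alpha$ to be exponentially small in the depth, so the case of most interest is $k$ proportional to $d$.

### 1.1 Related Researches

The algorithm FindTopWinner [1] uses $\tilde O(L\min(1/\varepsilon^2,1/\Delta^2))$ oracle calls, where $\Delta$ is the gap at the root. Sharper gap-dependent bounds, still sums over all leaves, appear in [2], [3]. Recent work treats thresholding [4], fixed budgets [5] and evaluators of two fidelities [6]. Pruning reduces the base of the exponential but keeps it away from 1. On a complete $b$-ary tree, a proof of the value has at least $b^{\lfloor d/2\rfloor}$ leaves [7], and the optimal zero-error randomized branching factor is $(b-1+\sqrt{b^2+14b+1})/4$ [8].

The closest earlier result that we know comes from cryptography. Berman, Haitner and Tentes [9] use the same quantity $\alpha$. They show that $\kappa$ nested levels of success-conditioned playouts beat the random opponent with probability about $\alpha^{1/\kappa}$ or more. To identify the winner in this way, that probability must exceed $1-\alpha$. Their bound then calls for $\kappa\approx\alpha^{-1}\ln(1/\alpha)$ levels, at a cost exponential in $\kappa$.

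In this paper we determine the exponent up to a constant factor. Under the promise of Definition 2, with $k\ge4$, small $\varepsilon$ and small constant $\delta$, the sample complexity is, up to a constant factor,
$$(2+d/k)^{\Theta(k)}/\varepsilon^2$$
(Theorems 1 and 2). This is polynomial in $1/\alpha$ whenever $k=\Omega(d)$. If the policy loses $\eta\le1/2$ bits per move, in the sense that $k=\lceil\eta d\rceil$, the optimal branching factor is $1+\Theta(\eta\log(1/\eta))$, however many legal moves there are (Corollary 1).

Several ingredients are borrowed. The soft scores below are those of logit equilibria [10] and of regularized planning [11], and tracking such equilibria as the temperature falls is a known method [12]. Policy iteration for games is a form of Newton's method [13], which we implement by nested playouts [14]. Lemma 2 is a discrete version of the BMO estimates used for quadratic backward equations [15]. Spending most samples on cheap approximations is the idea of multilevel Monte Carlo [16]. Our treatment of wide trees draws on progressive widening [17] and sparse sampling [18].

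Our setting differs from [1]–[3] in that $k$ is given and correctness is required only under the promise. This cannot be avoided. If all leaves of a complete $b$-ary tree are wins, there are $b^{\lfloor d/2\rfloor}$ disjoint sets of leaves, each of which would reverse the value if flipped. An evaluation algorithm that is correct on all inputs is therefore slow even on this tree.

### 1.2 Organization of the Paper

Section 2 states the problem. Section 3 gives the algorithm and its analysis. Section 4 proves the lower bound, and Sect. 5 concludes.

## 2. Preliminaries

### 2.1 Min-Max Search

A game tree $\mathcal T$ is a finite rooted tree of depth at most $d$. Each internal node $u$ belongs to the player Max ($\sigma_u=+1$) or to the player Min ($\sigma_u=-1$). The players need not alternate. Each leaf $\ell$ has a score $\mu_\ell\in[0,1]$. The score $\mu_u$ of an internal node is the largest score of a child if $\sigma_u=+1$, and the smallest otherwise. The root belongs to Max, and its score is $\mu^*$. A tree is *binary* if every node has at most two children.

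### 2.2 Playout Policies

A *policy* $\pi$ gives a distribution $\pi(\cdot|u)$ on the children of each internal node. A *$\pi$-playout* from $u$ is the random path from $u$ to a leaf generated by $\pi$, and $\mathbf E^\pi_u$ is the expectation over this path. For a function $c$ on internal nodes, $\Sigma c$ denotes its sum along the path, and
$$\|c\|_\pi=\max_u\mathbf E_u^\pi\big[\Sigma|c|\big].$$
We fix a *playout policy* $p$, for example the uniform one.

**Definition 1** (Forgiving node). *A node $u$ is $(\alpha,\tau)$-forgiving if both of the following hold for play starting at $u$.*

1. *If Max follows $p$, then against every strategy of Min the final leaf has $\mu_\ell\ge\mu_u-\tau$ with probability at least $\alpha$.*
2. *If Min follows $p$, then against every strategy of Max the final leaf has $\mu_\ell\le\mu_u+\tau$ with probability at least $\alpha$.*

### 2.3 Some Inequalities

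**Proposition 1** (Hoeffding [19]). *Let $Z$ be a sum of independent random variables with ranges of lengths $c_i$. For $t>0$, each of $\mathbf P[Z\ge\mathbf EZ+t]$ and $\mathbf P[Z\le\mathbf EZ-t]$ is at most $\exp(-2t^2/\sum_ic_i^2)$.*

By taking limits, this also applies to bounded series of nonnegative terms.

**Proposition 2** (Gibbs' variational inequality). *For distributions $P,P'$ on a finite set and any function $Z$, we have $\mathbf E_{P'}Z\le \mathrm{KL}(P'\|P)+\ln\mathbf E_Pe^Z$.*

**Proposition 3** (Discrete form of Khas'minskii's lemma [20]). *If $\|c\|_\pi\le1/2$, then $\mathbf E^\pi_ue^{\Sigma|c|}\le2$ for every $u$.*

*Proof.* Let $U(u)=\mathbf E^\pi_u\Sigma|c|$. We show by induction on the height that the expectation is at most $1+2U(u)$. This is clear at a leaf. At an internal node it is at most $e^{|c(u)|}(1+2U(u)-2|c(u)|)$. Since $1+2U(u)\le2$, this is at most $e^{|c(u)|}(1-|c(u)|)(1+2U(u))\le1+2U(u)$. $\square$

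### 2.4 Computation Model for Monte Carlo Tree Search

As in [1], a leaf score is accessible only through an oracle $O_\ell$ that returns independent Bernoulli($\mu_\ell$) bits. We count oracle calls.

**Definition 2** (Search problem with a policy of known strength). *We are given $\mathcal T$, $p$, integers $d,k\ge1$, and $\varepsilon,\delta\in(0,1)$. We are promised that the root and its children are $(2^{-k},\varepsilon/4)$-forgiving. The task is to output a child $I$ of the root with $\mathbf P[\mu_I\ge\mu^*-\varepsilon]\ge1-\delta$.*

Nothing is promised about deeper nodes.

## 3. Our Algorithm

Comparing the leaf scores with a threshold gives a *win/loss game*, with labels $f(\ell)\in\{0,1\}$, where 1 is a win for Max. Let $\alpha^+(u)$ be the probability that Max wins from $u$ by following $p$ against the best reply. Thus $\alpha^+=f$ at leaves, $\alpha^+$ is the $p$-average over children at Max nodes, and it is the minimum over children at Min nodes. Define $\alpha^-$ for Min symmetrically.

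**Definition 3** (Soft score). *For a real function $F$ on the leaves of a tree, let $SF$ be its extension to all nodes by*
$$SF(u)=\sigma_u\ln\sum_vp(v|u)\,e^{\sigma_uSF(v)}.$$
*Let $\theta=1/20$. The soft score of level $i\ge0$ is $X_i=S(i\theta f)$.*

A soft score of level $O(k)$, known up to an additive error $k$, will reveal the winner. We obtain level $i$ from playouts guided by level $i-1$. Doing this over the whole depth would cost a factor polynomial in $d$ per level, which is useless when $k$ is proportional to $d$. So we cut the tree into $k$ layers of blocks and allow a constant error in each layer. A block asks few questions at high levels to the layer below it, and more questions at lower levels. In this way each level and each layer costs only a factor polynomial in $2+d/k$.

### 3.1 Procedures

Let $g$ be the least power of two with $g\ge\max(128,d/k)$. Put $h=g^2$ and $M=900h^5$.

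**Widening.** We replace the tree below a given node by a random binary tree $\mathcal T'$, starting from a copy of that node. At a copy of an internal node $u$, the mover acts in two steps.

1. The mover chooses a *scale* $j\ge0$, written in unary. A player forfeits the game as soon as the total of his scales exceeds $20k$.
2. The mover chooses an index $a\le N_j=2^8g^932^j$, written in binary. Play continues at a new copy of $v_{j,a}$, where all the $v_{j,a}$ are drawn independently from $p(\cdot|u)$.

The playout policy of $\mathcal T'$, again written $p$, chooses the index uniformly and chooses scale $j$ with probability
$$\omega_0=1-1/g,\qquad\omega_j=2^{-j}/g\quad(j\ge1).$$
A move of scale $j$ takes $6j+9+9\log_2g$ binary steps. So the depth of $\mathcal T'$ is at most $n=d(9+9\log_2g)+240k$. Since $d\le gk$ and $g\ge128$,
$$n+d+6\le g^2k=hk.\tag{1}$$

**Blocks.** The *block* of a node $u$ of $\mathcal T'$ is the subtree of its descendants within distance $h$. The leaves of the block form its *boundary*, and its other nodes are *interior*. A real function $x$ on a block defines the policy
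$$\pi_x(v|y)\ \propto\ p(v|y)\,e^{\sigma_yx(v)}.$$

All objects below are evaluated lazily. A sampled child, a label or a table entry is computed when first needed and is then stored.

**Algorithm 1** FindMove

1. Draw $B=\lceil2^k\ln(2/\delta)\rceil$ children of the root independently from $p$. Let $J$ be the least integer with $(3/4)^J\le\varepsilon/4$.
2. For each drawn child $u$, set $[\mathrm{lo},\mathrm{hi}]=[0,1]$, and for $j=J,\dots,1$:
   - Let $t=(\mathrm{lo}+\mathrm{hi})/2$ and $\xi=(\mathrm{hi}-\mathrm{lo})/4$.
   - Take the majority of $\lceil8\ln(2^{j+1}B/\delta)\rceil$ independent runs of Test$(u,t,\xi)$.
   - If it is Max, set $\mathrm{lo}=t-\xi$. Otherwise set $\mathrm{hi}=t+\xi$.
3. Return a child whose final interval has the largest midpoint.

**Algorithm 2** Test$(u,t,\xi)$

1. Let $\mathcal T'$ be a widening of the subtree at $u$, with root $u'$.
2. Give a copy of a leaf $\ell$ the label $f=1$ if the mean of $\lceil hk/\xi^2\rceil$ calls of $O_\ell$ is at least $t$, and $f=0$ otherwise. Label each forfeit as a loss for the player who forfeits.
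3. Return Max if Estimate$(u',260k)>6.5k$, and Min otherwise.

**Algorithm 3** Estimate$(u,i)$

1. If $i=0$, return 0. If $u$ is a leaf, return $i\theta f(u)$.
2. Let $i_0=\max(0,i-h)$. Return the median of $x_i(u)$ over $18h+1$ independent trials. Each trial has its own tables $F_l,x_l$ ($i_0\le l\le i$) on the block of $u$, defined as follows.
   - On the boundary, $F_{i_0}(v)=$ Estimate$(v,i_0)$. For $l>i_0$, $F_l(v)$ is Estimate$(v,l)$ clipped to the interval $[F_{l-1}(v),F_{l-1}(v)+\theta]$.
   - $x_{i_0}=SF_{i_0}$ is computed exhaustively on the block. If $i_0=0$, it is identically zero and needs no work.
   - For $l>i_0$, $x_l=F_l$ on the boundary. At an interior node $y$, run $M$ playouts from $y$ to the boundary with the policy $\pi=\pi_{x_{l-1}}$. Then $x_l(y)$ is the mean of their *returns*, where the return of a playout $y_0,\dots,y_t$ is
$$F_l(y_t)-\sum_{j<t}\sigma_{y_j}\ln\frac{\pi(y_{j+1}|y_j)}{p(y_{j+1}|y_j)}.\tag{2}$$

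The algorithm explores $\mathcal T$ only by sampling moves from $p$, so it does not need the tree in advance.

### 3.2 Analysis

**Lemma 1.** *For all $F,F'$ we have $\max|SF-SF'|\le\max|F-F'|$. At every node, $0\le X_{i+1}-X_i\le\theta$ and*
$$i\theta+\ln\alpha^+\le X_i\le-\ln\alpha^-.$$

*Proof.* The operator $S$ is monotone and commutes with adding a constant. This gives the first two claims.

The function $e^{X_i}$ is at least $e^{i\theta}f$ at leaves. It is the $p$-average over children at Max nodes, and at least the minimum over children at Min nodes. Hence $e^{X_i}\ge e^{i\theta}\alpha^+$ by induction. In the same way, $e^{-X_i}\ge1-f$ at leaves gives $e^{-X_i}\ge\alpha^-$. $\square$

**Definition 4** (Residual). *The residual of a function $x$ at an interior node $y$ of a block is*
$$r_x(y)=\sigma_y\ln\sum_vp(v|y)e^{\sigma_yx(v)}-x(y).$$

**Lemma 2.** *Let $x$ be a function on a block with boundary values $F$. Write $\pi=\pi_x$ and $r=r_x$, and suppose that $\|r\|_\pi\le\theta$.*

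1. *We have $|x-SF|\le1$ throughout the block.*
2. *Let $F'$ satisfy $0\le F'-F\le\theta$, and let $G(y)=\mathbf E^\pi_y[(F'-F)(\mathrm{end})+\Sigma r]$, where "end" is the last node of the playout. If $|x'-x-G|\le\zeta:=\theta/(8h)$ throughout the block, then $\|r_{x'}\|_{\pi_{x'}}\le\theta$.*

*Proof.* At an interior node $y$, let $\mathbf E$ denote the average over a child $v\sim\pi(\cdot|y)$.

(1) The difference $D=SF-x$ vanishes on the boundary and satisfies $D(y)=r(y)+\sigma_y\ln\mathbf Ee^{\sigma_yD(v)}$. By Jensen's inequality, $|\ln\mathbf Ee^Z|\le\ln\mathbf Ee^{|Z|}$ for any $Z$. Hence $e^{|D(y)|}\le e^{|r(y)|}\mathbf Ee^{|D(v)|}$. Iterating and applying Proposition 3 gives $e^{|D|}\le2$.

(2) Now let $D=x'-x-\theta/2$. Since $-\theta\le G\le2\theta$, we have $|D|\le13\theta/8$. Since $G(y)=r(y)+\mathbf EG(v)$, the quantity
$$s(y)=r(y)+\mathbf ED(v)-D(y)$$
satisfies $|s|\le2\zeta$. Put $z=\sigma_y(D(v)-\mathbf ED(v))$ and $V(y)=\mathbf Ez^2$, so that $\mathbf Ez=0$ and $|z|\le1/2$. With $\pi'=\pi_{x'}$, the definitions give
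$$\pi'(v|y)=\pi(v|y)\frac{e^z}{\mathbf Ee^z},\qquad r_{x'}(y)=s(y)+\sigma_y\ln\mathbf Ee^z.$$
We have $\mathbf Ee^z\ge1$, and $e^a\le1+a+a^2$ for $|a|\le1$. Therefore
$$|r_{x'}(y)|\le2\zeta+V(y),\tag{3}$$
$$\mathrm{KL}\big(\pi'(\cdot|y)\,\|\,\pi(\cdot|y)\big)\le\ln\frac{\mathbf Ee^{2z}}{(\mathbf Ee^z)^2}\le4V(y).\tag{4}$$

We first bound $V$ along playouts of the old policy. Since $|D(y)-\mathbf ED(v)|\le|r(y)|+2\zeta$,
$$V(y)\le\mathbf E[D(v)^2]-D(y)^2+\frac{13\theta}4\big(|r(y)|+2\zeta\big).$$
The first two terms telescope in expectation. A playout has at most $h$ steps, so
$$\|V\|_\pi\le\Big(\frac{13\theta}8\Big)^2+\frac{13\theta}4\cdot\frac{5\theta}4\le7\theta^2<\frac1{56}.$$

Next we pass to the new policy. By Proposition 3, $\mathbf E^\pi_ye^{28\Sigma V}\le2$. Apply Proposition 2 to the two laws of a playout from $y$. By (4) and the chain rule for relative entropy,
$$28\,\mathbf E_y^{\pi'}\Sigma V\le4\,\mathbf E_y^{\pi'}\Sigma V+\ln2.$$
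Thus $\|V\|_{\pi'}\le(\ln2)/24$. By (3), $\|r_{x'}\|_{\pi'}\le\theta/4+(\ln2)/24<\theta$. $\square$

**Lemma 3.** *Fix $\mathcal T'$ and its labels, and let $A=2hM(18h+1)$. If $u$ has height at most $mh$, then* Estimate$(u,i)$ *reads at most $(2A)^{m+i}$ labels. With probability at least $1-8^{-h}$, its output is within $m$ of $X_i(u)$.*

*Proof.* We use induction on $m$. The claim is clear if $u$ is a leaf or $i=0$. Otherwise every boundary node has height at most $(m-1)h$.

*Accuracy.* Consider one trial. We may imagine that all table entries are computed, each with its own random bits, since this does not change the law of $x_i(u)$.

There are at most $(h+1)2^h$ recursive calls. All have error at most $m-1$, except with probability $(h+1)4^{-h}\le3/16$. Suppose that they do. The clipped value $F_l(v)$ is the median of $F_{l-1}(v)$, Estimate$(v,l)$ and $F_{l-1}(v)+\theta$. By Lemma 1, $X_l(v)$ is the median of $X_{l-1}(v)$, $X_l(v)$ and $X_{l-1}(v)+\theta$. Induction on $l$ gives $|F_l-X_l|\le m-1$ on the boundary. By Lemma 1 again,
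$$|SF_i(u)-X_i(u)|\le m-1.\tag{5}$$

Now condition on the tables $F_l$. Call level $l$ *regular* if $\|r_{x_l}\|_{\pi_{x_l}}\le\theta$. Level $i_0$ is regular because its residual is zero. Suppose that level $l-1$ is regular, and condition on $x=x_{l-1}$. We have
$$\sigma_y\ln\frac{\pi_x(v|y)}{p(v|y)}=x(v)-x(y)-r_x(y).$$
So the return (2) of a playout from $y$ equals $x(y)+(F_l-F_{l-1})(\mathrm{end})+\Sigma r_x$. Its mean is $x(y)+G(y)$, with $G$ as in Lemma 2. Since $|r_x|\le\theta$ at every node, the return ranges over an interval of length at most $3h\theta$.

By Proposition 1, $x_l(y)$ misses its mean by more than $\zeta$ with probability at most $2\exp(-M/(288h^4))\le2e^{-3h}$. If this happens at no $y$, then level $l$ is regular by Lemma 2(2). Hence all levels are regular except with probability $2h2^he^{-3h}\le1/16$.

By Lemma 2(1) and (5), a trial has error at most $m$ with probability at least $3/4$. By Proposition 1, the median fails with probability at most $e^{-(18h+1)/8}\le8^{-h}$.

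*Cost.* One entry of $x_l$ requests at most $2hM$ entries of $x_{l-1}$ and at most $M$ entries of $F_l$. A request for $F_l(v)$ also requests the lower levels at $v$. So a trial makes at most
$$\sum_{j'\le j}M(2hM)^{j'}\le2M(2hM)^j$$
recursive calls of level $i-j>i_0$. If $i_0>0$, it makes at most $2^h$ calls of level $i_0=i-h$, which obeys the same bound. Calls of level 0 are free.

All trials together therefore make at most $A^{j+1}$ calls of level $i-j\ge1$. The number of labels read is at most
$$\sum_{j\ge0}A^{j+1}(2A)^{m-1+i-j}\le(2A)^{m+i}.\qquad\square$$

It remains to show that widening preserves the promise. The difficulty is that a perfect opponent can steer toward nodes where the sampled moves are unrepresentative.

**Lemma 4.** *Fix a win/loss game of depth at most $d$ with $\alpha^+\ge2^{-k}$ at its root. Let $\mathcal T'$ be its widening, with labels inherited by copies of leaves. With probability at least $63/64$, the root of $\mathcal T'$ has $\alpha^+\ge2^{-6k}$. The same holds for $\alpha^-$.*

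*Proof.* By symmetry we treat only $\alpha^+$. Write $\alpha(u)$ for $\alpha^+(u)$ in the original game. At a copy of a Max node $u$ with $\alpha(u)>0$, let $\rho(v)=\alpha(v)/\alpha(u)$, which has mean 1 under $p(\cdot|u)$. Put
$$Y_u=\sum_{j\ge0}\frac{\omega_j}{N_j}\sum_{a\le N_j}\rho(v_{j,a})^2.$$
Here we draw samples also for the scales that would forfeit.

*A lower tail bound for $Y_u$.* Let $C_j=2^{j+2}g$ and $\Omega_t=\sum_{j\ge t}\omega_j\ge g^{-t}$. For every $\rho\ge0$ and integer $t\ge0$,
$$\sum_{j\ge t}\omega_j\min(\rho,C_j)^2\ge\Omega_t(2\rho-1).\tag{6}$$
Indeed, if $\rho\le C_t$, the left side is $\Omega_t\rho^2$. Otherwise $C_{j-1}<\rho\le C_j$ for some $j>t$, and the $j$th term alone is at least $2\rho$.

Keep only the scales $j\ge t$ in $Y_u$, and cap $\rho$ at $C_j$ in scale $j$. By (6), the resulting sum has mean at least $\Omega_t$. The squared ranges of its terms add up to at most
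$$\Omega_t^2\sum_{j\ge t}C_j^4/N_j=\Omega_t^2\,2^{1-t}g^{-5}.$$
Proposition 1 gives
$$\mathbf P\big[Y_u<(1-1/g)g^{-t}\big]\le e^{-2^tg^3}\le e^{-(t+1)g^3}.$$
Let $t_u$ be the least integer $t\ge0$ with $Y_u\ge(1-1/g)g^{-t}$, and let $t_u=0$ at all other copies. Conditionally on everything sampled above $u$,
$$\mathbf E\,e^{g^3t_u/2}\le\sum_{t\ge0}e^{-tg^3/2}\le2.$$

*All paths at once.* A fixed string of $n$ bits determines a path of $\mathcal T'$, which meets at most $d$ copies of internal nodes. By successive conditioning and Markov's inequality, the sum of $t_u$ on this path exceeds $2k/g$ with probability at most $2^de^{-g^2k}$. By (1) and a union bound over the strings, with probability at least $63/64$ every path satisfies
$$\prod_u(1-1/g)g^{-t_u}\ge4^{-d/g}g^{-2k/g}\ge2^{-3k}.\tag{7}$$
The product runs over the copies of internal nodes on the path. Assume (7).

*The winning probability.* For the moment, count every forfeit as a win for Max. For a copy $u$, let $\Pi(u)$ be the least value of the product in (7) over paths starting at $u$. We claim that Max, following $p$, wins from $u$ with probability at least $\alpha(u)^2\Pi(u)$.

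This is clear at leaves and when $\alpha(u)=0$. At a Min node it follows by induction, because each next copy $v$ has $\alpha(v)\ge\alpha(u)$ and $\Pi(v)\ge\Pi(u)$. At a Max node, induction gives at least $\alpha(u)^2Y_u\min_v\Pi(v)\ge\alpha(u)^2\Pi(u)$. Here a forfeiting scale contributes its full weight $\omega_j$, which is at least its term in $\alpha(u)^2Y_u$. This proves the claim, and the probability at the root is at least $2^{-5k}$.

Finally, the scales chosen by Max are independent, with $\mathbf E\,2^{j/2}=1+\sqrt2/g$. So Max forfeits with probability at most $(1+\sqrt2/g)^d\,2^{-10k}\le2^{-6k}$, whatever Min does. The true winning probability is at least $2^{-5k}-2^{-6k}\ge2^{-6k}$. $\square$

**Theorem 1.** *Suppose that the root and its children are $(2^{-k},\varepsilon/4)$-forgiving. Then* FindMove *returns $I$ with $\mathbf P[\mu_I\ge\mu^*-\varepsilon]\ge1-\delta$. For an absolute constant $C$, it always makes at most*
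$$(2+d/k)^{Ck}\,\varepsilon^{-2}\ln^2(2/\delta)$$
*oracle calls.*

*Proof.* Let $u$ be a child of the root, and suppose that $\mu_u-\varepsilon/4\ge t+\xi$. The game with labels $\mathbf 1[\mu_\ell\ge t+\xi]$ then has $\alpha^+(u)\ge2^{-k}$, so Lemma 4 applies to it. By Proposition 1 and (1), all empirical means in Test$(u,t,\xi)$ have error less than $\xi$, except with probability $2^{n+1}e^{-2hk}\le1/64$. In that case the empirical labels dominate the labels of this game.

So with probability at least $31/32$, the game used by Test has $\alpha^+(u')\ge2^{-6k}$. Then $X_{260k}(u')\ge13k-6k\ln2\ge8k$ by Lemma 1. By (1) and Lemma 3 with $m=k$, Test returns Max with overall probability at least $3/4$.

Symmetrically, if $\mu_u+\varepsilon/4\le t-\xi$, then $X_{260k}(u')\le5k$ with probability at least $31/32$. Test then returns Min with probability at least $3/4$.

In either case, the majority in round $j$ is wrong with probability at most $\delta/(2^{j+1}B)$. Hence, with probability at least $1-\delta/2$, every drawn child satisfies
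$$\mathrm{lo}-\varepsilon/4\le\mu_u\le\mathrm{hi}+\varepsilon/4$$
in all rounds. Its final midpoint is then within $3\varepsilon/8$ of $\mu_u$.

The children with $\mu_u\ge\mu^*-\varepsilon/4$ have $p$-probability at least $2^{-k}$. Indeed, the root is forgiving, and after any other move Min can force a score below $\mu^*-\varepsilon/4$. So one of these children is drawn with probability at least $1-\delta/2$. On both events, $\mu_I\ge\mu^*-\varepsilon/4-3\varepsilon/4$.

By Lemma 3, a test makes at most $(2A)^{261k}\lceil hk/\xi^2\rceil=g^{O(k)}/\xi^2$ calls. In round $j$ we have $\xi^{-2}=O((9/16)^j\varepsilon^{-2})$. Summing over rounds and children gives $B\,g^{O(k)}\varepsilon^{-2}\ln(2B/\delta)$. Since $g\le(2+d/k)^7$, the bound follows. $\square$

## 4. Lower Bound

We construct a game in which the moves of only one player matter in each stage, and it is hard to tell which player that is. The tree is known and $p$ is uniform. Only the leaf scores are hidden.

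### 4.1 Construction

Let $H$ be a power of two that is at least a sufficiently large absolute constant $H_0$, itself a power of two. Put
$$\gamma=H^{-3},\qquad T=H^7,\qquad b=H^{22},\qquad\phi(s)=\frac{e^s}{2\cosh s}.$$
Consider the random walk on $\mathbb R$ with transition operator
$$P\Phi(s)=\sum_\pm\frac{\cosh(s\pm\gamma)}{2\cosh s\cosh\gamma}\,\Phi(s\pm\gamma).$$
Direct substitution gives
$$P1=1,\qquad P\phi=\phi,\qquad P\frac1{\cosh}=\frac1{\cosh\gamma}\cdot\frac1{\cosh}.\tag{8}$$

Let $\varepsilon\le1/8$. We define a random game of *order* $m$ and *type* $\nu\in\{+,-\}$, identifying $+$ with Max and $-$ with Min. A leaf of score $1/2+2\varepsilon$ is called a win for Max, and a leaf of score $1/2-2\varepsilon$ a win for Min.

**Order 0.** Max picks one of two rows, and then Min picks one of two columns. In type $+$, a random row consists of wins for Max and the other row of wins for Min. In type $-$, the same is done with columns.

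**Order $m\ge1$.** The game starts with a *stage* of $T$ rounds. Each round is a move of Max followed by a move of Min, each with $b$ choices.

- Every node of the stage has a hidden state, which is 0 at the top.
- When player $\nu$ moves, each child independently takes one step of the walk $P$ from the state of its parent.
- When the other player moves, the children inherit the state.
- A node of state $s$ at the end of the stage independently draws the type $+$ with probability $\phi(s)$, and the type $-$ otherwise. It becomes the root of an independent game of order $m-1$ and of the drawn type.

### 4.2 Analysis

Call a game of order $m$ and type $\nu$ *sound* if player $\nu$, moving uniformly, wins with probability at least $3^{-m}/2$ against every opponent.

**Lemma 5.** *For every order and type, the game is sound with probability at least $1-1/(24b)$.*

*Proof.* A game of order 0 is always sound. Let $m\ge1$, and consider a node reached by the last move of player $\nu$ in the stage. Call it *successful* if all end nodes of the stage at or below it have type $\nu$ and are sound. There are at most $b$ of these, and they share its state $s$. By induction, the conditional probability $\psi(s)$ of success satisfies
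$$\psi(s)\ge\phi(\nu s)^b-\frac1{24}\ge\phi(\nu s)-\frac b{4\cosh s}-\frac1{24}.$$
The last step uses $\phi^b\ge\phi-b\phi(1-\phi)$ and $\phi(1-\phi)=1/(4\cosh^2)$. Since $(\cosh\gamma)^T\ge e^{\gamma^2T/3}=e^{H/3}$, (8) gives
$$P^T\psi(0)\ge\frac12-\frac b4e^{-H/3}-\frac1{24}\ge\frac5{12}.$$

At each node of the stage where player $\nu$ moves, consider a fraction of its children. At his last move, take the fraction that are successful. At earlier moves, take the fraction whose state increases. By Proposition 1, all these fractions are within $1/(12T)$ of their expectations given the parent's state, except with probability
$$2b^{2T}\exp\big(-b/(72T^2)\big)\le1/(24b).$$

On this event, suppose that player $\nu$ has $t\ge1$ moves left and the state is $s$. The opponent cannot change the state. So, by induction on $t$, uniform play reaches a successful node with probability at least $P^t\psi(s)-t/(12T)$. At the top this is at least $1/3$, and the game is sound. $\square$

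**Lemma 6.** *Prescribe the types of $r\ge1$ end nodes of a stage. Let $P_\nu$ be the probability of this prescription when the stage has type $\nu$. Then $|\ln(P_+/P_-)|\le6\gamma r\ln r$.*

*Proof.* Let $r_u$ be the number of prescribed nodes at or below $u$. Let $\Phi^\nu_u(s)$ be the probability of their prescriptions, given that $u$ has state $s$. We claim that, if $r_u\ge1$,
$$\big|(\ln(\Phi_u^\nu\cosh))'\big|\le2r_u-1.$$
At an end node, $\Phi\cosh=e^{\pm s}/2$, so the claim holds. Applying $P$ preserves the bound, because $(P\Phi)\cosh$ is a positive combination of translates of $\Phi\cosh$. For a product over $j$ children with $r_v\ge1$, the bound becomes $\sum_v(2r_v-1)+(j-1)=2r_u-1$. This proves the claim. In particular, $\ln\Phi_u^\nu$ is $2r_u$-Lipschitz.

Let $u$ begin a round, with children $v$ and grandchildren $y$. Then
$$\Phi^+_u=\prod_vP\Big(\prod_{y\text{ child of }v}\Phi_y^+\Big),\qquad\Phi^-_u=\prod_v\ \prod_{y\text{ child of }v}P\Phi^-_y.$$
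For each $v$, choose a child $y^*$ with the largest $r_y$, and put $a_v=r_v-r_{y^*}$. In the first formula, move the factors with $y\ne y^*$ outside $P$, and then apply $P$ to each of them. By the Lipschitz bound, each of these two operations changes the logarithm by at most $2\gamma a_v$. Writing $\Delta_u=\sup_s|\ln\Phi_u^+-\ln\Phi_u^-|$, we obtain
$$\Delta_u\le\sum_y\Delta_y+4\gamma\sum_va_v.$$

At end nodes $\Delta=0$. A prescribed node contributes to $a_v$ only if it lies at or below a child $y$ with $r_y\le r_v/2$. This happens at most $\log_2r$ times on its path. Hence $\Delta\le4\gamma r\log_2r\le6\gamma r\ln r$ at the top. $\square$

Fix a sequence of oracle calls and answers. Given the scores, its likelihood is a product of factors, one for each leaf. For a subgame in the construction, let $L_\nu>0$ be the expected product of the factors of its leaves, given that its type is $\nu$. Its *evidence* is
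$$w=1-\frac{\min(L_+,L_-)}{\max(L_+,L_-)}\le\min\big(1,|\ln(L_+/L_-)|\big).$$

**Lemma 7.** *Let $w$ be the evidence of a game of order $m\ge1$. Let $W=\sum_jw_j$ be the total evidence of the games at the end nodes $j$ of its first stage. Then $w\le W/H$.*

*Proof.* We may assume $W<H$. Let $I_j$ indicate that end node $j$ has the type of larger likelihood. The likelihood of its subgame is proportional to $1-w_j+w_jI_j$. The subgames are independent given their types. Hence, for a constant $c$ that does not depend on $\nu$,
$$L_\nu=c\,\mathbf E_\nu\prod_j(1-w_j+w_jI_j)=c\sum_Ra_RP_\nu(R).$$
Here $R$ ranges over sets of end nodes, $a_R=\prod_{j\in R}w_j\prod_{j\notin R}(1-w_j)$, and $P_\nu(R)$ is the probability that $I_j=1$ for all $j\in R$.

Draw $R$ with probability proportional to $a_RP_-(R)$, and let $r=|R|$. By Lemma 6 and Jensen's inequality, with $0^0=1$,
$$L_+/L_-\le\mathbf E\,r^{6\gamma r}\le\big(\mathbf E\,r^{r/2}\big)^{12\gamma}.$$
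For any set $R_0$, the inequality $I_j\le1-w_j+w_jI_j$ gives
$$\mathbf P[R\supseteq R_0]=\frac c{L_-}\,\mathbf E_-\Big[\prod_{j\in R_0}w_jI_j\prod_{j\notin R_0}(1-w_j+w_jI_j)\Big]\le\prod_{j\in R_0}w_j.$$
Hence $\mathbf P[r=t]\le W^t/t!$. Put $z=\sqrt e\,W$. Using $t^t\le e^tt!$ and $t!\ge(\lfloor t/2\rfloor!)^2$, we get
$$\mathbf E\,r^{r/2}\le\sum_{t\ge0}\frac{z^t}{\sqrt{t!}}\le(1+z)e^{z^2}\le e^{3HW}.$$
So $\ln(L_+/L_-)\le36\gamma HW\le W/H$. The same argument applies with the types exchanged. $\square$

**Theorem 2.** *There are absolute constants $c,\varepsilon_0,\delta_0>0$ with the following property. Let $d\ge1$, $k\ge4$, $\varepsilon\le\varepsilon_0$ and $\delta\le\delta_0$. Every algorithm for the problem of Definition 2 makes at least*
$$c\,(2+d/k)^{ck}\,\varepsilon^{-2}$$
*oracle calls in expectation on some instance that satisfies the promise. The instance has alternating moves and the uniform playout policy. If $k\le d$, it can be taken to be binary.*

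*Proof.* First suppose that $d/k\ge H_0^8$. Let $H$ be the largest power of two with $H^8\le d/k$, and let $m=\lfloor(k-2)/2\rfloor\ge k/5$. Give the root two children: a leaf of score $1/2$, and a game of order $m$ and unknown type.

Replace each $b$-ary move by $\log_2b$ binary moves, and insert forced moves to restore alternation. This changes no score and no winning probability. The depth is at most $4Tm\log_2b+4\le mH^8\le d$.

If the game is sound, the root and its children are $(3^{-m}/4,0)$-forgiving, and $3^{-m}/4\ge2^{-k}$. Moreover, the only $\varepsilon$-optimal move is then the game if its type is $+$, and the leaf if its type is $-$.

Suppose that an algorithm with $\delta\le1/10$ makes at most $q$ calls in expectation on every promised instance. Stop it if it attempts more than $10q$ calls. By Markov's inequality and Lemma 5, it identifies each type with probability at least $3/4$. So the laws of its transcript, including its random bits, under the two types have total variation distance at least $1/2$. This distance is at most $\mathbf E_+w$, where $w$ is the evidence of the whole game.

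Let $\lambda_\ell$ be the log-likelihood ratio of the answers at leaf $\ell$ between the scores $1/2+2\varepsilon$ and $1/2-2\varepsilon$. In a game of order 0, each of $L_+$ and $L_-$ is a common factor times $\cosh(\frac12\sum_\ell\pm\lambda_\ell)$, for suitable signs on the four leaves. Since $0\le\ln\cosh a\le a^2/2$, its evidence is at most $\sum_\ell\min(1,\lambda_\ell^2)$. Repeated use of Lemma 7 now gives
$$w\le H^{-m}\sum_\ell\min(1,\lambda_\ell^2),$$
where the sum runs over all leaves of the game.

Condition on the scores, and change the sign of $\lambda_\ell$ if needed so that it compares the true score with the other one. By optional stopping, $\mathbf Ee^{-\lambda_\ell}=1$, and $\mathbf E\lambda_\ell$ is $O(\varepsilon^2)$ times the expected number of calls of $O_\ell$. We also have $\min(1,a^2)\le3(a+e^{-a}-1)$ for all real $a$. Therefore
$$1/2\le\mathbf E_+w=O(H^{-m}\varepsilon^2q).$$
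Since $H>(d/k)^{1/8}/2$ and $m\ge k/5$, this proves the bound.

Now suppose that $d/k<H_0^8$, so that $(2+d/k)^k=2^{O(k)}$. Mannor and Tsitsiklis [21, Theorem 1] proved that, for $\varepsilon$ and $\delta$ below absolute constants, finding an $\varepsilon$-best one of $K\ge2$ Bernoulli arms takes $\Omega(K/\varepsilon^2)$ samples in expectation on some instance. A tree of depth 1 with $K=2^k$ leaves always satisfies the promise, which proves the bound.

It remains to give a binary instance when $k\le d<H_0^8k$. Apply the first case with $k'=\lfloor d/H_0^8\rfloor\le k$, which gives $2^{\Omega(d)}/\varepsilon^2$ up to a constant factor. If $k'<4$, then $d$ and $k$ are bounded, and two arms suffice. $\square$

**Corollary 1.** *Fix $\varepsilon\le\varepsilon_0$, $\delta\le\delta_0$ and $\eta\in(0,1/2]$. Let $Q_d$ be the optimal worst-case expected number of oracle calls for the problem of Definition 2 with depth $d$ and $k=\lceil\eta d\rceil$. Then both $\liminf_{d\to\infty}Q_d^{1/d}$ and $\limsup_{d\to\infty}Q_d^{1/d}$ are*
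$$1+\Theta\big(\eta\ln(1/\eta)\big),$$
*with absolute implied constants. This holds both for arbitrary trees and for binary trees.*

*Proof.* By Theorems 1 and 2, both limits lie between $(2+1/\eta)^{c\eta}$ and $(2+1/\eta)^{C\eta}$. On $(0,1/2]$, the function $\eta\ln(2+1/\eta)$ is bounded and is $\Theta(\eta\ln(1/\eta))$. $\square$

## 5. Conclusion

We determined, up to a constant factor in the exponent, the cost of Monte Carlo tree search with a playout policy of known strength. The cost is governed by the depth and by the gap between the policy and perfect play, and the size of the tree does not enter. Under this promise, the optimal branching factor tends to 1 as the loss per move tends to 0, at the rate given in Corollary 1.

The constants in our exponents are far apart, and the algorithm is not practical as stated. Finding the constant in Corollary 1 is an open problem. Another is to extend the result to games with chance nodes, where a score can no longer be found by solving threshold games.
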